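# On the Optimality of Revealed-Preference Relaxations for Bilevel Linear Programs with Multiple Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketkov and Prokopyev showed, under standard complexity assumptions, that the single-level relaxation (SLR) of a bilevel program cannot be uniformly improved at comparable cost. They asked which structure permits improvements. We settle this question for lower bounds when the program has $N$ followers, or scenarios, that share their constraint matrices and differ in costs and right-hand sides. The programs are optimistic and either pure continuous or pure integer. They have nonempty bounded feasible sets and no coupling constraints.

We add to the SLR at most $N^2$ linear revealed-preference inequalities. Unless $P=NP$, the resulting bound for continuous programs dominates, *on every instance*, every polynomial-time lower bound that is unaffected by redundant constraints and zero-cost auxiliary variables. Unless $\Delta_2^P=\Sigma_2^P$, the same holds for integer programs and algorithms with an MILP oracle.

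Under the same complexity assumptions, two further results hold for arbitrary bounds. First, the SLR can be uniformly improved for a given population of followers exactly when our relaxation does so, and $N$ linear programs decide whether it does. Second, for followers with a common feasible set, our relaxation attains the smallest worst-case gap, relative to the diameter of that set, that can be guaranteed efficiently. For populations approaching a law with a density, we characterize when this gap tends to zero. It can do so while the SLR gap stays bounded away from zero.

## 1 Introduction

In a bilevel program, a *leader* commits to a decision and then bears the cost of the reaction of a *follower*, who has an objective of its own; see the survey [11]. Many models contain a population of followers with the same technology but different costs or resources. Examples are the users of a network and the scenarios of a stochastic bilevel program [5, 14, 21].

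A *population* is a rational list $\Pi=(\pi_j,\omega_j,\gamma_j,\delta_j)_{j\in[N]}$. Follower $j$ has weight $\pi_j>0$, where $\sum_j\pi_j=1$, and resource vector $\omega_j\in\mathbb Q^r$. Its decision has $k$ attributes, which it prices at $\gamma_j\in\mathbb Q^k$ and the leader prices at $\delta_j\in\mathbb Q^k$. We study the optimistic problem

$$
[\mathbf{BP}]:\quad z^*:=\min\Big\{a^\top x+\sum_{j}\pi_j d_j^\top y_j:\ x\in X,\ \ y_j\in\operatorname*{argmin}_{y\in Y_j(x)}g_j^\top y\ \ \forall j\in[N]\Big\},
$$

where

$$
X:=\{x\in\mathbb D^{n_x}:Hx\le h\},\qquad Y_j(x):=\{y\in\mathbb D^{n_y}:Lx+Fy\le f+T\omega_j\},
$$

$$
g_j:=g+C^\top\gamma_j,\qquad d_j:=g+C^\top\delta_j .
$$

All data are rational and $T\ge0$. We take $\mathbb D=\mathbb R_+$ in the *continuous* case and $\mathbb D=\mathbb Z_+$ in the *integer* case.

Arbitrary costs and right-hand sides fit this form, with $C$ and $T$ identity matrices. A matrix $T$ with mixed signs is handled by replacing $\omega_j$ with $(\omega_j,-\omega_j)$. The case $N=1$ is the usual bilevel program. We assume throughout:

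**A1.** The set $X$ is nonempty and bounded, and so is $Y_j(x)$ for every $x\in X$ and $j\in[N]$.

For a fixed choice of $\mathbb D$, let $\mathcal C(\Pi)$ be the class of instances with population $\Pi$ that satisfy A1.

### 1.1 Single-Level Relaxation

The standard lower bound [13] lets the leader choose all responses:

$$
[\mathbf{SLR}]:\quad z_{SLR}:=\min\Big\{a^\top x+\sum_j\pi_jd_j^\top y_j:\ x\in X,\ \ y_j\in Y_j(x)\ \ \forall j\in[N]\Big\}.
$$

We use the two computational regimes of Ketkov and Prokopyev [9]. In the continuous case, *efficient* means polynomial time. In the integer case, it means polynomial time with an oracle for mixed-integer linear programs (MILPs). Our negative results assume:

**H.** $P\ne NP$ in the continuous case, and $\Delta_2^P\neq\Sigma_2^P$ in the integer case.

A lower bound $\beta'$ *uniformly improves* $\beta$ if $\beta\le\beta'\le z^*$ on all instances, and $\beta<\beta'$ whenever $\beta<z^*$. A bound with no efficient uniform improvement is *provably best*.

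For one follower, Ketkov and Prokopyev prove under H that $z_{SLR}$ is provably best, even for min-max problems. They also bound the SLR gap by $\|d_1-g_1\|$ times a diameter. They leave open which structural conditions allow stronger bounds.

Being provably best does not single out a bound: they prove the same property for a second bound that dominates $z_{SLR}$. On a hard class there is also no efficient bound that dominates all others, since the optimum of any one instance can be stored in an algorithm. We therefore ask what can be achieved regardless of how the feasible sets are described.

**Definition 1.** Let $I,I'\in\mathcal C(\Pi)$, where $I'$ has additional leader variables $x'$ and follower variables $y'$, and $a,g,C$ are padded with zeros. We call $I'$ a *lift* of $I$ if

- its leader's set $X'$ projects onto $X$, and
- its follower's set $Y'_j(x,x')$ projects onto $Y_j(x)$ for every $(x,x')\in X'$ and $j\in[N]$.

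A bound is *formulation-independent* if it has the same value on an instance and on all its lifts.

A lift changes nobody's options or costs, so $z_{SLR}$ and $z^*$ are formulation-independent. Our question has three parts.

> [**RQ**]: Given $\Pi$, is there a largest efficient formulation-independent lower bound on $\mathcal C(\Pi)$? Can $z_{SLR}$ be uniformly improved on this class? What is the smallest gap that an efficient algorithm can guarantee?

### 1.2 Contributions

The responses assigned to some followers reveal options that are open to the others. Define

$$
\Lambda_j:=\Big\{\lambda\in\mathbb D^N:\ \sum_i\lambda_i=1,\ \ \sum_i\lambda_i\omega_i\le\omega_j\Big\}.
$$

If $y_i\in Y_i(x)$ for all $i$ and $\lambda\in\Lambda_j$, then $\sum_i\lambda_iy_i\in Y_j(x)$. This uses $T\ge0$ and, in the integer case, the fact that $\lambda$ is a unit vector. Optimal responses therefore satisfy

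$$
g_j^\top y_j\le\sum_i\lambda_i\,g_j^\top y_i\qquad\forall j\in[N],\ \lambda\in\Lambda_j. \tag{1}
$$

The *revealed-preference relaxation* [**RP**] is [**SLR**] with (1) added. Its value $z_{RP}$ is formulation-independent, and $z_{SLR}\le z_{RP}\le z^*$. It is computed by one linear or integer program of polynomial size. Under H, we prove the following.

- On every instance, $z_{RP}$ is the largest efficient formulation-independent lower bound (Theorems 1 and 2).
- The SLR has an efficient uniform improvement on $\mathcal C(\Pi)$ if and only if $z_{RP}$ is one. This can be decided from $\Pi$ in polynomial time (Theorem 3). The answer is positive for a hard class of min-max problems with two scenarios.
- For followers with a common feasible set, [**RP**] has the best efficiently achievable worst-case gap (Theorem 4).

Theorem 5 evaluates this gap for large populations. Table 1 summarizes the results.

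| Question | Competing efficient bounds | Answer | Assumptions besides A1 |
|---|---|---|---|
| Best lower bound on each instance | Formulation-independent | $z_{RP}$ | H |
| Uniform improvement of $z_{SLR}$ | All | Exists iff $N$ linear systems are infeasible | H |
| Best gap per unit diameter | All | $\Gamma(\Pi)$, defined in (7) | H; common feasible set |

*Table 1: Main results. Each holds in the continuous and in the integer case.*

For $N=1$ we have $z_{RP}=z_{SLR}$. Theorems 1 and 2 then turn the results of [9] on $z_{SLR}$ into statements about each instance. These theorems do not prevent a bound from exceeding $z_{RP}$ on a particular formulation. They show that its advantage disappears on some lift.

Other ways to strengthen the SLR include locally optimal followers [17], network relaxations [12], partial control of the follower's variables [4], and decision rules [21]. Inequalities linking different customers are used in facility location with preferences [6]. We know of no earlier result showing that a relaxation of [**BP**] is optimal in the senses above.

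Several ingredients are borrowed. Inequalities (1) are revealed-preference conditions of the kind studied by Afriat [1] and Varian [19]. With a common feasible set, they are the incentive constraints of Holmström's delegation problem [8]. Our reductions attach the two satisfiability gadgets of [9] to an arbitrary instance, in the spirit of Rice's theorem [15]. The integration by parts in Section 5.2 comes from mechanism design [16]; the same signed measure appears in Kleiner's work on delegation [10]. The scalar calculation there parallels [2, 3].

Sections 2 and 3 treat continuous and integer programs. Section 4 characterizes uniform improvability, Section 5 determines the best gap, and Section 6 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$. Unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. We fix a norm $\|\cdot\|$ on $\mathbb R^k$ with dual norm $\|\cdot\|_*$.

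## 2 Bilevel Linear Programs

In this section $\mathbb D=\mathbb R_+$. By A1, the feasible region of [**SLR**] has no nonzero recession direction, so it is a polytope. The bilevel feasible points form a union of its faces, so $z^*$ is attained.

### 2.1 A Compact Formulation

**Lemma 1.** *Condition (1) holds if and only if there are $\mu_1,\dots,\mu_N\in\mathbb R^r_+$ such that*

$$
g_j^\top y_j\le g_j^\top y_i+\mu_j^\top(\omega_i-\omega_j)\qquad\forall i,j\in[N].
$$

*In particular, $z_{RP}$ is computable in polynomial time.*

*Proof.* The polytope $\Lambda_j$ contains $e_j$. Linear programming duality gives

$$
\min_{\lambda\in\Lambda_j}\sum_i\lambda_ig_j^\top y_i=\max_{\mu\ge0}\ \min_{i\in[N]}\big\{g_j^\top y_i+\mu^\top(\omega_i-\omega_j)\big\}.
$$

Condition (1) says that this value is at least $g_j^\top y_j$ for every $j$. ∎

The inequalities can help even when all followers have the same objective.

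**Example 1.** Let $X=\{0\}$, and take three equally likely scenarios $\omega=(t,-t)$ with $t\in\{-1,0,1\}$. Each follower maximizes $y$ subject to $|t|\le y\le1$, and the leader pays $y$. Then $z_{SLR}=2/3$. Condition (1) forces the response at $t=0$ to be at least the average of the other two, so $z_{RP}=z^*=1$.

### 2.2 Lower Bounds

We now show that an optimal solution of [**RP**] can be made bilevel feasible by a change to the instance that is hard to detect.

**Theorem 1.** *Fix a population $\Pi$ and a continuous instance $I\in\mathcal C(\Pi)$. From a 3-CNF formula $\varphi$, one can construct in polynomial time an instance $I_\varphi\in\mathcal C(\Pi)$ such that:*

1. *if $\varphi$ is unsatisfiable, then $I_\varphi$ is a lift of $I$;*
2. *if $\varphi$ is satisfiable, then $z^*(I_\varphi)=z_{RP}(I_\varphi)=z_{RP}(I)$.*

*Consequently, unless $P=NP$, for every polynomial-time lower bound $\beta$ on $\mathcal C(\Pi)$ there is a lift $I'$ of $I$ with $\beta(I')\le z_{RP}(I)$. If $\beta$ is also formulation-independent, then $\beta(I)\le z_{RP}(I)$.*

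*Proof.* We may assume that each clause contains three distinct variables; satisfiability of such formulas is $NP$-complete [7]. Let $(\hat x,\hat y_1,\dots,\hat y_N)$ be a rational optimal solution of [**RP**] for $I$. Choose an integer $M$ such that all coordinates of all feasible points of [**SLR**] lie in $[0,M]$.

*Construction.* Keep all constraints of $I$. The leader receives a new variable $s\in[0,1]$ and a vector $u$ with one coordinate in $[0,1]$ per variable of $\varphi$. A positive literal has value $u_\ell$ and a negative literal has value $1-u_\ell$. We require the literal values in each clause to sum to at least one. We also impose

$$
x-(1-s)\hat x\ge0,\qquad H\big(x-(1-s)\hat x\big)\le s\,h. \tag{2}
$$

Follower $j$ receives new variables $\lambda$ and $w$, subject to

$$
\lambda\in\Lambda_j,\qquad 0\le w\le u,\qquad w\le\mathbf 1-u,\qquad \Big\|y-\sum_i\lambda_i\hat y_i\Big\|_\infty\le M(s+\mathbf 1^\top w). \tag{3}
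$$

All new variables have zero cost. The constraints (3) are linear and depend on $j$ only through the right-hand side $\omega_j$, whose coefficient matrix is the identity. Thus $I_\varphi$ has population $\Pi$.

*Assumption A1.* All variables are bounded. Every $x\in X$ extends to a feasible leader decision by taking $s=1$ and $u=\frac12\mathbf 1$.

For any feasible leader decision, (2) gives $x=(1-s)\hat x+sx^\circ$ with $x^\circ\in X$. For $s=0$, this holds because boundedness of $X$ forces $x=\hat x$. Choose $y^\circ\in Y_j(x^\circ)$ and set

$$
y=(1-s)\hat y_j+sy^\circ,\qquad\lambda=e_j,\qquad w=0.
$$

Then $y\in Y_j(x)$ and $\|y-\hat y_j\|_\infty\le Ms$, so (3) holds. Hence $I_\varphi\in\mathcal C(\Pi)$.

*Unsatisfiable formulas.* Take a feasible $u$ and round it to a nearest binary vector. The rounded vector falsifies some clause. Each literal of that clause has value at most $1/2$ under $u$, so its value is $\min\{u_\ell,1-u_\ell\}$. The clause constraint gives

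$$
\sum_\ell\min\{u_\ell,1-u_\ell\}\ge1.
$$

Follower $j$ can therefore choose $\lambda=e_j$ and $w$ with $\mathbf 1^\top w\ge1$. Then (3) holds for every $y\in Y_j(x)$. Thus $I_\varphi$ is a lift of $I$.

*Satisfiable formulas.* Let the leader choose $x=\hat x$, $s=0$ and a satisfying binary vector $u$. Then $w=0$, and the vectors $y$ available to follower $j$ are exactly the points $\sum_i\lambda_i\hat y_i$ with $\lambda\in\Lambda_j$. By (1), $\hat y_j$ is optimal among them. Hence $z^*(I_\varphi)\le z_{RP}(I)$.

Deleting the new variables maps feasible solutions of [**RP**] for $I_\varphi$ to feasible solutions for $I$ of the same cost. Therefore $z_{RP}(I)\le z_{RP}(I_\varphi)\le z^*(I_\varphi)$, which proves the second claim.

Finally, suppose that $\beta(I')>z_{RP}(I)$ for every lift $I'$ of $I$. Then $\beta(I_\varphi)>z_{RP}(I)$ if and only if $\varphi$ is unsatisfiable, so $P=NP$. ∎

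## 3 Integer Bilevel Linear Programs

Now let $\mathbb D=\mathbb Z_+$. Condition (1) becomes

$$
g_j^\top y_j\le g_j^\top y_i\qquad\text{whenever }\omega_i\le\omega_j.
$$

Thus $z_{RP}$ is computed by one MILP call. Further calls give no formulation-independent improvement.

**Theorem 2.** *Fix a population $\Pi$ and an integer instance $I\in\mathcal C(\Pi)$. From a sentence $\exists u\,\forall w\ \varphi(u,w)$ with $\varphi$ in 3-DNF, one can construct in polynomial time an instance $I_\varphi\in\mathcal C(\Pi)$ such that:*

1. *if the sentence is false, then $I_\varphi$ is a lift of $I$;*
2. *if the sentence is true, then $z^*(I_\varphi)=z_{RP}(I_\varphi)=z_{RP}(I)$.*

*Consequently, unless $\Delta_2^P=\Sigma_2^P$, for every efficient lower bound $\beta$ on $\mathcal C(\Pi)$ there is a lift $I'$ of $I$ with $\beta(I')\le z_{RP}(I)$. If $\beta$ is also formulation-independent, then $\beta(I)\le z_{RP}(I)$.*

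*Proof.* By A1, [**SLR**] has finitely many feasible points. Choose $(\hat x,\hat y_1,\dots,\hat y_N)$ and $M$ as in Theorem 1, and keep all constraints of $I$.

The leader receives binary variables $s$ and $u$, with $\|x-\hat x\|_\infty\le Ms$. Follower $j$ receives $\lambda\in\Lambda_j$ and binary variables $w$ and $t$. For each term of $\varphi$, we require $t$ to be at most the number of its literals that are false under $(u,w)$. This is a linear constraint. We also impose

$$
\Big\|y-\sum_i\lambda_i\hat y_i\Big\|_\infty\le M(s+t). \tag{4}
$$

All new variables have zero cost.

If $s=1$, every $x\in X$ is allowed and (4) is redundant. If $s=0$, then $x=\hat x$, and $(y,\lambda,t)=(\hat y_j,e_j,0)$ is feasible with any $w$. Hence $I_\varphi\in\mathcal C(\Pi)$.

If the sentence is false, then for each $u$ some $w$ falsifies every term. The follower can set $t=1$, which makes (4) redundant. So $I_\varphi$ is a lift of $I$.

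If the sentence is true, let the leader choose $x=\hat x$, $s=0$ and a witness $u$. Every $w$ satisfies some term, so $t=0$. Follower $j$ must then choose among the $\hat y_i$ with $\omega_i\le\omega_j$, and $\hat y_j$ is optimal by (1). Thus $z^*(I_\varphi)\le z_{RP}(I)$. Deleting the new variables gives $z_{RP}(I)\le z_{RP}(I_\varphi)\le z^*(I_\varphi)$.

If $\beta$ exceeded $z_{RP}(I)$ on all lifts of $I$, comparing $\beta(I_\varphi)$ with $z_{RP}(I)$ would decide the sentence. That problem is $\Sigma_2^P$-complete [18]. An MILP oracle can be simulated in polynomial time with an $NP$ oracle, so $\Delta_2^P=\Sigma_2^P$ would follow. ∎

In both constructions, we call the case numbered 2 the *yes case*. Both constructions only add constraints and zero-cost variables, so they also preserve the min-max property $d_j=-g_j$.

**Corollary 1.** *Assume H. In either regime, $z_{RP}$ is exact on all of $\mathcal C(\Pi)$ or is provably best on $\mathcal C(\Pi)$.*

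*Proof.* Suppose that $z_{RP}(I)<z^*(I)$ for some $I$. Then $z_{RP}$ is tight on $I_\varphi$ exactly in the yes case. Comparing $z_{RP}$ with an efficient uniform improvement would recognize that case. ∎

## 4 Uniform Improvements of the SLR

We now drop the requirement of formulation independence and treat both choices of $\mathbb D$ together.

For $q\in[N]$, put $\omega_0:=\omega_q$. Define $\Lambda_j^q$ like $\Lambda_j$, but with coordinates $\lambda_0,\dots,\lambda_N$. The following system $S_q$ has as unknowns the affine functions $v_0,\dots,v_N:\mathbb R^k\to\mathbb R$:

$$
v_j(\delta_j)\le\sum_{i=0}^N\lambda_iv_i(\delta_j)\qquad\forall j\in[N],\ \lambda\in\Lambda_j^q, \tag{5a}
$$

$$
v_j(\gamma_j)\le\sum_{i=1}^N\lambda_iv_i(\gamma_j)\qquad\forall j\in[N],\ \lambda\in\Lambda_j, \tag{5b}
$$

$$
v_0(\gamma_q)\le v_q(\gamma_q)-2. \tag{5c}
$$

The system depends only on $\Pi$ and $\mathbb D$, and it is linear in the coefficients of the $v_i$. In the integer case it has polynomially many inequalities. In the continuous case, the duality argument of Lemma 1 gives a formulation of polynomial size. Its feasibility can therefore be tested in polynomial time.

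**Theorem 3.** *If $S_1,\dots,S_N$ are all infeasible, then $z_{RP}$ uniformly improves $z_{SLR}$ on $\mathcal C(\Pi)$. If some $S_q$ is feasible and H holds, then $z_{SLR}$ is provably best on $\mathcal C(\Pi)$.*

*Proof.* We first show that some $S_q$ is feasible if and only if some $I\in\mathcal C(\Pi)$ satisfies

$$
z_{SLR}(I)=z_{RP}(I)<z^*(I). \tag{6}
$$

This equivalence gives the first assertion.

Suppose that (6) holds, and let $(\hat x,\hat y_1,\dots,\hat y_N)$ solve [**RP**]. It also solves [**SLR**]. Since $\pi_j>0$, each $\hat y_j$ minimizes $d_j^\top y$ over $Y_j(\hat x)$. The solution is not bilevel feasible, so some follower $q$ has a strictly better response $\hat y_0\in Y_q(\hat x)$. The functions

$$
v_i(c):=(g+C^\top c)^\top\hat y_i,\qquad i=0,\dots,N,
$$

satisfy (5a), because $\sum_i\lambda_i\hat y_i\in Y_j(\hat x)$ for $\lambda\in\Lambda_j^q$. They satisfy (5b) by (1). After multiplication by a large positive constant, they also satisfy (5c).

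Conversely, take a rational solution of $S_q$. Define an instance by $X=\{0\}$ and $Y_j=\Lambda_j^q$. Write $\lambda$ for the follower's variable, and choose $g$ and $C$ so that

$$
(g+C^\top c)^\top\lambda=\lambda_0+\sum_{i=0}^N\lambda_iv_i(c)\qquad\forall c\in\mathbb R^k.
$$

By (5a), the responses $e_1,\dots,e_N$ solve [**SLR**]. By (5b), they satisfy (1). Hence $z_{SLR}=z_{RP}$.

By (5b), every response with $\lambda_0=0$ costs follower $q$ at least $v_q(\gamma_q)$. By (5c), the feasible response $e_0$ costs strictly less. So every optimal response of follower $q$ has $\lambda_0>0$. By (5a), such a response costs the leader at least $v_q(\delta_q)+\lambda_0$. Every other follower $j$ costs the leader at least $v_j(\delta_j)$. Therefore (6) holds.

For the second assertion, apply Theorem 1 or 2 to an instance satisfying (6). Since $I_\varphi$ retains the constraints of $I$,

$$
z_{SLR}(I)\le z_{SLR}(I_\varphi)\le z_{RP}(I_\varphi)=z_{RP}(I)=z_{SLR}(I).
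$$

Thus the SLR is tight on $I_\varphi$ exactly in the yes case. An efficient uniform improvement would recognize that case, contradicting H. ∎

**Example 2.** Take $k=1$ and $r=0$, with two equally weighted followers given by $(\gamma_1,\delta_1)=(-1,1)$ and $(\gamma_2,\delta_2)=(1,-1)$. For $\{q,j\}=\{1,2\}$ we have $\gamma_q=\delta_j$. Inequalities (5b) and (5a) give

$$
v_q(\gamma_q)\le v_j(\gamma_q)\le v_0(\gamma_q),
$$

which contradicts (5c). Hence $z_{RP}$ uniformly improves the SLR on this class.

The instances with $g=0$ are min-max problems. One of them is $X=\{0\}$, $0\le y\le1$, $C=1$, for which $z_{SLR}=-\frac12$, $z_{RP}=0$ and $z^*=\frac12$. By Theorems 1 and 2, this min-max subclass is $NP$-hard in the continuous case and $\Sigma_2^P$-hard in the integer case. So the lower-bound question of [9] has a positive answer on a hard class of min-max problems.

## 5 Approximation Guarantees

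In this section $r=0$, so all followers have the same feasible set $Y(x)$. We measure its diameter in the attributes:

$$
D:=\max_{x\in X}\ \max_{y,y'\in Y(x)}\|C(y-y')\|_*.
$$

Let $\hat x$ be the leader's decision in any optimal solution of [**RP**], and let $\hat z$ be its cost in [**BP**]. The upper bound $\hat z$ is computed by solving two linear or integer programs per follower.

### 5.1 The Best Achievable Gap

A *menu* is a finite nonempty set $V$ of affine functions on $\mathbb R^k$. Each function represents an option, and its value at $c$ is the cost of that option under prices $c$. Put

$$
\underline V(c):=\min_{v\in V}v(c),\qquad \operatorname{diam}V:=\max_{v,v'\in V}\|\nabla v-\nabla v'\|_*.
$$

If a follower with prices $\gamma$ chooses from $V$, a leader with prices $\delta$ pays

$$
\psi_V(\gamma,\delta):=\min\{v(\delta):v\in V,\ v(\gamma)=\underline V(\gamma)\}.
$$

Regard $\Pi$ as the law of a random pair $(\gamma,\delta)$. Set $\Phi_\Pi(V):=\mathbb E\,\psi_V(\gamma,\delta)$ and

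$$
\Gamma(\Pi):=\sup\big\{\Phi_\Pi(V)-\Phi_\Pi(V'):\ V'\subseteq V\text{ menus},\ \operatorname{diam}V\le1\big\}. \tag{7}
$$

This is the most that the leader can gain, per unit diameter, by deleting options.

If $v\in V$ and $v'\in V'\subseteq V$ are the selected options, then $v(\gamma)\le v'(\gamma)$. Hence $v(\delta)-v'(\delta)\le\|\delta-\gamma\|\operatorname{diam}V$. Together with scaling, this gives

$$
0\le\Gamma(\Pi)\le\mathbb E\|\delta-\gamma\|,\qquad \Phi_\Pi(V)-\Phi_\Pi(V')\le\Gamma(\Pi)\operatorname{diam}V. \tag{8}
$$

The constant $\mathbb E\|\delta-\gamma\|$ is what the SLR estimate of [9] yields when applied to each follower separately.

**Theorem 4.** *Let $\Pi$ be a population with $r=0$. The following hold in both the continuous and the integer case.*

1. *Every instance in $\mathcal C(\Pi)$ satisfies $z_{RP}\le z^*\le\hat z\le z_{RP}+\Gamma(\Pi)D$.*
2. *Assume H, and let $0\le\alpha<\Gamma(\Pi)$. No efficient algorithm computes bounds $\beta_L\le z^*\le\beta_U$ with $\beta_U-\beta_L\le\alpha D$ on all of $\mathcal C(\Pi)$.*
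3. *If the $\gamma_j$ are distinct, then $\Gamma(\Pi)$ is the value of the following convex program in affine functions $v_j,v'_j$:*

$$
\begin{aligned}
\sup\ &\sum_j\pi_j\big(v_j(\delta_j)-v'_j(\delta_j)\big)\\
\text{s.t. }&v_j(\gamma_j)\le v_i(\gamma_j),\quad v_j(\gamma_j)\le v'_j(\gamma_j)\le v'_i(\gamma_j)\quad\forall i,j\in[N],\\
&\operatorname{diam}\{v_j,v'_j:j\in[N]\}\le1.
\end{aligned}
$$

*Proof.* (1) Let $(\hat x,\hat y_1,\dots,\hat y_N)$ solve [**RP**]. Associate with each $y$ the affine function $c\mapsto(g+C^\top c)^\top y$. Let $V'$ consist of the functions of the $\hat y_j$. Form $V$ by adding the functions of all vertices of $\operatorname{conv}Y(\hat x)$. Then $\operatorname{diam}V\le D$.

An optimistic response can be chosen at a vertex, so $\hat z=a^\top\hat x+\Phi_\Pi(V)$. By (1), the option $\hat y_j$ is optimal for follower $j$ within $V'$, so $z_{RP}\ge a^\top\hat x+\Phi_\Pi(V')$. Now apply (8).

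(2) Choose $V'\subseteq V$ with $\Phi_\Pi(V)-\Phi_\Pi(V')>\alpha\operatorname{diam}V$. We may take all coefficients rational. Indeed, fixing the signs of all differences $v(\gamma_j)-v'(\gamma_j)$, for $v,v'\in V$, defines a relatively open rational polyhedron of coefficient vectors. Rational points are dense in it, and both sides of the inequality are continuous on it.

Let $I$ have $X=\{0\}$ and $Y=\{y\in\mathbb D^V:\mathbf 1^\top y=1\}$, with $(g+C^\top c)^\top y=\sum_{v\in V}y_v\,v(c)$. Then $z^*(I)=\Phi_\Pi(V)$ and $D(I)=\operatorname{diam}V$. Assigning each follower its choice from $V'$ satisfies (1), so $z_{RP}(I)\le\Phi_\Pi(V')$.

Run the supposed algorithm on $I_\varphi$, for which $D(I_\varphi)\le D(I)$. In the yes case,

$$
\beta_U\le z_{RP}(I)+\alpha D(I)<z^*(I).
$$

Otherwise $\beta_U\ge z^*(I)$. The algorithm would distinguish the two cases, contradicting H.

(3) Given $V'\subseteq V$ as in (7), the selected options form a feasible solution of value $\Phi_\Pi(V)-\Phi_\Pi(V')$.

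Conversely, take a feasible solution and $\theta>0$. The functions $\rho_j(c):=\|c-\gamma_j\|_2^2-\|c\|_2^2-1$ are affine. They satisfy $\rho_j(\gamma_j)<0$ and $\rho_j(\gamma_j)<\rho_i(\gamma_j)$ for $i\ne j$. Put

$$
V'=\{v'_j:j\in[N]\},\qquad V=V'\cup\{v_j+\theta\rho_j:j\in[N]\}.
$$

The unique choice of follower $j$ from $V$ is $v_j+\theta\rho_j$, and $\psi_{V'}(\gamma_j,\delta_j)\le v'_j(\delta_j)$. Thus $\Phi_\Pi(V)-\Phi_\Pi(V')$ is at least the objective value minus $O(\theta)$, while $\operatorname{diam}V\le1+O(\theta)$. Apply (8) and let $\theta\to0$. ∎

For $N=1$, part 3 gives $\Gamma(\Pi)=\|\delta_1-\gamma_1\|$. So under H the constant in [9] is optimal for one follower, when the diameter is measured in the attributes. For many followers, the optimal constant can be much smaller.

### 5.2 Large Populations

Definition (7) and inequalities (8) apply to the law $\Pi$ of any integrable pair $(\gamma,\delta)$. Write $\Pi_n\to\Pi$ if the laws can be realized by pairs $(\gamma^n,\delta^n)$ converging to $(\gamma,\delta)$ in $L^1$. This is convergence in the 1-Wasserstein distance [20]. It holds almost surely for empirical distributions of independent samples, also after rounding to rationals with vanishing error.

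Suppose that $\gamma$ has a density $p$, and let $b(c):=\mathbb E[\delta-\gamma\mid\gamma=c]$. For a Lipschitz function $\zeta$, define

$$
J(\zeta):=\mathbb E\big[\zeta(\gamma)+b(\gamma)^\top\nabla\zeta(\gamma)\big].
$$

Ties between distinct options have probability zero, so $\Phi_\Pi(V)=J(\underline V)$.

**Lemma 2.** *Let $\Pi_n\to\Pi$, where $\gamma$ has a density. Let $V_n$ be menus with uniformly bounded gradients, and suppose that $\underline V_n$ converges pointwise to a finite function $\zeta$. Then $\Phi_{\Pi_n}(V_n)\to J(\zeta)$.*

*Proof.* The functions $\underline V_n$ are concave and have a common Lipschitz constant. They therefore converge locally uniformly, and $\zeta$ is concave and almost surely differentiable at $\gamma$. It suffices to consider subsequences along which $(\gamma^n,\delta^n)$ converges almost surely. We have

$$
\psi_{V_n}(\gamma^n,\delta^n)=\underline V_n(\gamma^n)+(\delta^n-\gamma^n)^\top\xi_n,
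$$

where $\xi_n$ is a supergradient of $\underline V_n$ at $\gamma^n$. Every limit point of $\xi_n$ is a supergradient of $\zeta$ at $\gamma$. Hence $\xi_n\to\nabla\zeta(\gamma)$ almost surely.

The displayed variables are bounded in absolute value by a constant times $1+\|\gamma^n\|+\|\delta^n\|$. They are uniformly integrable, so their expectations converge to $J(\zeta)$. ∎

**Theorem 5.** *Let $\Pi$ be the law of an integrable pair $(\gamma,\delta)$ in which $\gamma$ has density $p$.*

1. *If $\Pi_n\to\Pi$, then $\Gamma(\Pi_n)\to\Gamma(\Pi)$.*
2. *$\Gamma(\Pi)=0$ if and only if $\operatorname{div}(pb)\le p$ in the sense of distributions.*
3. *Let $k=1$, with the absolute value as norm, and let $G$ be the distribution function of $\gamma$. If $(G-pb)^+$ is nondecreasing, then*

$$
\Gamma(\Pi)=\int_{\mathbb R}\big(p(c)b(c)-G(c)\big)^+\,dc.
$$

*Proof.* (1) Subtracting one affine function from all options leaves the difference in (7) unchanged. We may therefore restrict (7) to menus whose gradients lie in the dual unit ball. Taking the supremum over such menus,

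$$
|\Gamma(\Pi_n)-\Gamma(\Pi)|\le2\sup_V|\Phi_{\Pi_n}(V)-\Phi_\Pi(V)|.
$$

On the right we may also assume $\underline V(0)=0$. If the supremum does not tend to zero, choose menus $V_n$ witnessing this along a subsequence. By the Arzelà–Ascoli theorem, a further subsequence of $\underline V_n$ converges to some $\zeta$. By Lemma 2, both $\Phi_{\Pi_n}(V_n)$ and $\Phi_\Pi(V_n)$ then tend to $J(\zeta)$, a contradiction.

(2) The divergence condition means that $J(\zeta)\ge0$ for all nonnegative $\zeta\in C_c^\infty(\mathbb R^k)$. Let $\rho(c):=(1+\|c\|_2^2)^{1/2}$.

Suppose that the condition holds. A nonnegative distribution is a Radon measure, so $J(\zeta)=\int\zeta\,d\nu$ on $C_c^\infty$ for some $\nu\ge0$. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near the origin. For smooth Lipschitz $\zeta$, the functions $\zeta_R(c):=\chi(c/R)\zeta(c)$, $R\ge1$, have uniformly bounded gradients. Dominated convergence gives $J(\zeta_R)\to J(\zeta)$.

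Taking $\zeta=\rho$ and using Fatou's lemma shows that $\int\rho\,d\nu<\infty$. Dominated convergence then gives $J(\zeta)=\int\zeta\,d\nu$ for every smooth Lipschitz $\zeta$. Mollifications of $\underline V$ converge uniformly, and their gradients converge boundedly almost everywhere. Hence

$$
\Phi_\Pi(V)=\int\underline V\,d\nu .
$$

Adding options can only lower $\underline V$, so $\Gamma(\Pi)=0$.

Conversely, suppose that $J(\zeta)<0$ for some nonnegative $\zeta\in C_c^\infty$. The Hessian of $\rho$ is positive definite, so $-\rho+\theta\zeta$ is concave for some $\theta>0$. Fix a dense sequence in $\mathbb R^k$. Let $V'_n$ consist of the tangent affine functions of $-\rho+\theta\zeta$ at its first $n$ points. Form $V_n$ by adding the tangents of $-\rho$ at those points.

The lower envelopes of $V'_n$ and $V_n$ converge to $-\rho+\theta\zeta$ and $-\rho$, respectively. By Lemma 2,

$$
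\Phi_\Pi(V_n)-\Phi_\Pi(V'_n)\to-\theta J(\zeta)>0.
$$

Thus $\Gamma(\Pi)>0$ by (8).

(3) Define $\tilde b$ by $p\tilde b=\min\{pb,G\}$, and let $\tilde\Pi$ be the law of $(\gamma,\gamma+\tilde b(\gamma))$. This pair is well defined and integrable because $|\min\{pb,G\}|\le p|b|$. Since $G-p\tilde b=(G-pb)^+$ is nondecreasing, we have $(p\tilde b)'\le p$. Part 2 gives $\Gamma(\tilde\Pi)=0$.

Replacing $b$ by $\tilde b$ changes each difference in (7) by at most $\mathbb E|b(\gamma)-\tilde b(\gamma)|$, because the slopes of the two selected options differ by at most one. Therefore $\Gamma(\Pi)\le\int(pb-G)^+$.

If this integral is positive, then $\{G\le pb\}$ is a left half-line. Its endpoint $t$ is finite, since $pb$ is integrable and $G\to1$. For $V'=\{0\}$ and $V=\{0,\ c\mapsto c-t\}$,

$$
\Phi_\Pi(V)-\Phi_\Pi(V')=\mathbb E\big[(\gamma-t+b(\gamma))\,1_{\{\gamma<t\}}\big]=\int_{-\infty}^t(pb-G)=\int_{\mathbb R}(pb-G)^+ .
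$$

This proves the reverse inequality. ∎

**Example 3 (followers who bear part of a cost).** Let $\gamma$ be uniform on $[0,1]$, and let $\delta=\kappa\gamma$ with $\kappa\ge1$. Then $G-pb=(2-\kappa)c$ on $[0,1]$, so

$$
\Gamma(\Pi)=\tfrac12(\kappa-2)^+ .
$$

For $\kappa=2$, consider $N$ equally weighted followers with $\gamma_j=(j-\frac12)/N$ and $\delta_j=2\gamma_j$. By Theorems 4 and 5, the gap of [**RP**] is $o(1)\,D$ as $N\to\infty$, uniformly over all instances.

The SLR behaves differently. On the instance with menu $\{0,\ c\mapsto c-1\}$ we have $D=1$, and $z^*-z_{SLR}$ tends to $\mathbb E(2\gamma-1)^+=1/4$.

**Example 4 (constant misalignment).** Let $\gamma$ be normal with mean zero and variance $\sigma^2$, and let $\delta=\gamma+\varepsilon$ with $\varepsilon>0$. The function $G-\varepsilon p$ decreases from zero until $t_0=-\sigma^2/\varepsilon$ and increases afterwards. Part 3 of Theorem 5 applies, and $\varepsilon p-G\le\varepsilon\min\{p,p(t_0)\}$. Hence

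$$
0<\Gamma(\Pi)\le2\varepsilon\big(|t_0|p(t_0)+G(t_0)\big)\le(\sigma+\varepsilon)\,e^{-\sigma^2/(2\varepsilon^2)}.
$$

For one follower the optimal constant is $\varepsilon$. For this limiting population it is exponentially small in $\sigma^2/\varepsilon^2$.

## 6 Conclusion

For followers with common constraint matrices, the SLR omits one efficiently checkable requirement: no follower may prefer an option revealed by the responses of the others. Under A1 and H, adding this requirement gives the largest efficient formulation-independent lower bound, for both pure continuous and pure integer programs. The same relaxation determines whether the SLR can be uniformly improved. With a common feasible set, it also has the best efficiently achievable worst-case gap.

We have not treated followers that interact through joint constraints, and our results on upper bounds concern only the worst-case gap. Both are natural subjects for further work, as is the computational performance of (1) within branch-and-cut algorithms.
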